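# A Sharp Rank-Dependent Guarantee for the Subspace Relaxation in Product Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning the subspaces of a product quantizer leads to the following problem: split $\mathbb R^d$ into $m$ orthogonal subspaces of dimension $r$ so as to maximize $\sum_j\operatorname{tr}(V_j^TC_jV_j)$. Each $C_j$ is positive semidefinite, with rank at most the codebook size $h$. Mukherjee, Ravi, Peng and Singh proved that a semidefinite relaxation is exact for $m=2$ and asserted exactness for all $m$, which does not hold. We determine the worst-case ratio of this relaxation as a function of $r$ and $h$, up to a factor $(1-1/r)^2$. The answer is an explicit curve $\gamma(r/h)$, equal to $1$ at $h=r$ and to $8/\pi^2$ at $h=2r$. A randomized rounding achieves the lower bound for every $m$. We also list all parameters for which the relaxation is always exact, and prove that the subspace problem is NP-hard for every fixed $m\ge3$.

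## 1. Introduction

Large nearest neighbor systems store short codes in place of the original vectors. Product quantization (PQ) [15] builds such codes by splitting the space into $m$ subspaces and clustering the data in each one with $h$ centers. The distortion depends on the split, so later methods learn it from the data [10, 20].

Mukherjee, Ravi, Peng and Singh [18] showed that, once the clusters are fixed, the best split maximizes a sum of $m$ traces under orthogonality constraints. They relaxed this problem to a semidefinite program (SDP). Their Theorem 3.1 shows that the relaxation is exact for two subspaces, and their Lemma 3.2 and Theorem 3.3 are offered as an extension to every $m$.

**Scope of this paper.** The extension fails in general, as an example of Gilman, Burer and Balzano [11] already shows. We therefore ask how much the relaxation can lose. In PQ the input matrices have rank at most $h$, and $h$ is often a small multiple of the subspace dimension $r$. We show that the quotient $r/h$ governs the loss.

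**Contributions.** Let $\rho(r,h)$ be the infimum of the true optimum divided by the SDP value, over all $m$ and all nonzero positive semidefinite inputs of rank at most $h$. For $0\le p\le1$ put

$$\kappa(p)=\frac2\pi\int_0^1\frac{1-x}{\sqrt{x(1-px)}}\,dx,\qquad \gamma(p)=\kappa(p)^2 .$$

**(a)** Our main result (Theorems 4.1 and 5.1) is that for all $1\le r\le h$,

$$\boxed{\Big(1-\frac1r\Big)^2\gamma\Big(\frac rh\Big)\ \le\ \rho(r,h)\ \le\ \gamma\Big(\frac rh\Big).}\tag{1}$$

The lower bound is algorithmic. It also holds in a finer form, in which each subspace gets the constant belonging to its own rank.

**(b)** The relaxation is exact on all inputs if and only if $m\le2$, or $h\le r$, or $(m,r)=(3,1)$ (Theorem 3.1).

**(c)** The subspace problem is NP-hard for every fixed $m\ge3$, even when $h/r$ tends to $1$ (Theorem 3.2).

**Background and related work.** For $r=1$ the problem is known as heterogeneous PCA. The relaxation is studied in [11], where it is shown to be tight near nondegenerate commuting inputs. For general convex quadratic objectives under orthogonality constraints, Cory-Wright and Pauphilet [5] obtain the ratio $1/3$, and their bound applies to the present SDP. The method of Naor, Regev and Vidick [19] gives $1/(2\sqrt2)$ with a larger relaxation. Neither constant improves with the rank. Bandeira, Kennedy and Singer [1] found sharp constants for a different problem over products of orthogonal groups. Their constants tend to $\gamma(0)=64/(9\pi^2)$; our subject is the curve for $p>0$.

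Exactness for $h\le r$ is an analogue of Eldar's theorem on linearly independent quantum states [7]. For $d=3$, a stronger SDP is exact for all homogeneous quadratic objectives on pairs of orthonormal vectors [22]. NP-hardness is known for general quadratic objectives (see [5]) and for a trace objective with a linear term [4]. The reduction in [4], like ours, builds a cut problem out of pairwise couplings.

Several of our tools are borrowed. Random sampling followed by a polar decomposition is the rounding pattern of [1, 5]. Our key estimate is a noncommutative Khintchine inequality in the sense of [14], for matrices with independent blocks of columns. Its proof uses a Coulson-type integral [6], a comparison of expected logarithms in the spirit of Barvinok [2], Gurvits's capacity bounds [12, 13], and an iteration modeled on subordination in free probability [3].

## 2. The subspace model and its relaxation

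### 2.1. Preliminaries

Let $d=mr$. If the $j$th clustering has centers $c_{jk}\in\mathbb R^d$ and cluster sizes $n_{jk}$, the model of [18] uses $C_j=\sum_{k=1}^h n_{jk}c_{jk}c_{jk}^T$. We allow any real $d\times d$ matrices $C_j\succeq0$. The problem and its relaxation are

$$\mathrm{OPT}=\max\Big\{\sum_j\operatorname{tr}(V_j^TC_jV_j):\ V_j\in\mathbb R^{d\times r},\ [V_1\cdots V_m]\text{ orthogonal}\Big\},\tag{2}$$

$$\mathrm{SDP}=\max\Big\{\sum_j\operatorname{tr}(C_jW_j):\ W_j\succeq0,\ \operatorname{tr}W_j=r,\ \sum_jW_j=I\Big\}.\tag{3}$$

We call the tuple of projections $P_j=V_jV_j^T$ a *decomposition*. It is feasible for (3), so $\mathrm{OPT}\le\mathrm{SDP}$.

We write $\langle A,B\rangle=\operatorname{tr}A^TB$, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. A *frame* is a matrix with orthonormal columns. Let $d\mu(t)=dt/(2\pi\sqrt t)$ on $(0,\infty)$. Since $\int\log(1+\xi^2/t)\,d\mu=|\xi|$, every real matrix satisfies

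$$\|A\|_*=\int\log\det(I+AA^T/t)\,d\mu(t).\tag{4}$$

### 2.2. A scalar model for the constant

The function $\kappa$ is increasing, with $\kappa(0)=8/(3\pi)$ and $\kappa(1)=1$. For $p>0$ it equals

$$\kappa(p)=\frac{2}{\pi p^{3/2}}\Big(\sqrt{p(1-p)}+(2p-1)\arcsin\sqrt p\Big).$$

For an integer $k\ge2$, the number $\sqrt k\,\kappa(1/k)$ is the first absolute moment of the Kesten–McKay law of degree $k$ [16]. We need a different description. For $0<p,s<1$ let $D(p\|s)=p\log\frac ps+(1-p)\log\frac{1-p}{1-s}$, and put

$$f_p(t)=\inf_{0<s<1}\Big[\log\Big(1+\frac st\Big)+\frac1pD(p\|s)\Big].$$

**Lemma 2.1.** *For $0<p<1$ we have $\int f_p\,d\mu=\sqrt p\,\kappa(p)$. For $0\le q\le p\le1$ we have $\kappa(p)\le e^{(p-q)/2}\kappa(q)$.*

*Proof.* The infimum is attained at a stationary point. With $x=s/(t+s)$, stationarity reads $x=(p-s)/(p(1-s))$. Equivalently,

$$s=\frac{p(1-x)}{1-px},\qquad t=\frac{p(1-x)^2}{x(1-px)}.$$

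The last expression decreases strictly from $\infty$ to $0$ on $0<x<1$. So the minimizer is unique, and $f_p'(t)=-x/t$. Because $0\le f_p(t)\le\log(1+p/t)$, integration by parts leaves no boundary terms, and

$$\int f_p\,d\mu=\frac2\pi\int_0^\infty x\,d\sqrt t=\frac2\pi\int_0^1\sqrt t\,dx=\sqrt p\,\kappa(p).$$

Next, $\kappa$ is an integral of log-convex functions of $p$, so it is log-convex. Hence $(\log\kappa)'\le\kappa'(1)/\kappa(1)=\frac1\pi\int_0^1\sqrt{x/(1-x)}\,dx=\frac12$. □

## 3. Asking for exact solutions

Both results of this section use the following *padding*. Take projections $Q_1^0,\dots,Q_k^0$ on $\mathbb R^{d_0}$, with $k\le m$, and target ranks $r_j^0\le r$ that sum to $d_0$. Set $Q_j^0=0$ and $r_j^0=0$ for $j>k$. For each $j\le m$, append a new orthogonal summand of dimension $r-r_j^0$, with projection $\Pi_j$, and put $Q_j=Q_j^0+\Pi_j$. The total dimension is $mr$.

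Call a decomposition *admissible* if $P_j\preceq Q_j$ for all $j$. In that case $P_i\Pi_j=0$ for $i\ne j$. Hence $P_j=P_j^0+\Pi_j$, where the $P_j^0\preceq Q_j^0$ are mutually orthogonal projections of ranks $r_j^0$.

### 3.1. Where the relaxation is tight

**Theorem 3.1.** *Fix positive integers $m,r,h$. The equality $\mathrm{OPT}=\mathrm{SDP}$ holds for all inputs of rank at most $h$ if and only if $m\le2$, or $h\le r$, or $(m,r)=(3,1)$.*

*Proof.* **The tight cases.** The case $m=1$ is trivial. For $m=2$, eliminate $W_2$ and apply Fan's theorem [8] to $C_1-C_2$, as in [18]. The case $h\le r$ is the last assertion of Theorem 4.1 below.

For $(m,r)=(3,1)$ we use the rank count of [21] at an extreme optimal point $W$. Suppose all $W_j$ have rank at least two. The symmetric triples $(\Delta_j)$ with $\operatorname{ran}\Delta_j\subseteq\operatorname{ran}W_j$ then form a space of dimension at least $9$. The conditions $\sum_j\Delta_j=0$ and $\operatorname{tr}\Delta_1=\operatorname{tr}\Delta_2=0$ are $8$ equations, so they have a nonzero solution. This contradicts extremality. Thus some $W_j=vv^T$ with $|v|=1$. The other two matrices vanish on $v$, and the case $m=2$ applies on $v^\perp$.

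**The remaining cases.** Let $u_\alpha\in\mathbb R^2$ be the unit vector at an angle of $\alpha$ degrees.

For $m\ge3$ and $r\ge2$, take $Q_j^0=u_{60j}u_{60j}^T\otimes I_3$ for $j=1,2,3$, with target ranks $2$. The matrices $W_j^0=\frac23Q_j^0$ have trace $2$ and sum to $I$. An admissible decomposition would give orthogonal subspaces $u_{60}\otimes L_1$ and $u_{120}\otimes L_2$, with $L_1,L_2$ planes in $\mathbb R^3$. This is impossible, because $L_1\cap L_2\neq0$ and $\langle u_{60},u_{120}\rangle\ne0$.

For $m\ge4$ and $r=1$, let $(x_j)=(u_0,u_{45},u_{90},u_{135})$ and $(y_j)=(u_0,u_{45},u_{135},u_{90})$. Take $Q_j^0=x_jx_j^T\oplus y_jy_j^T$, with target ranks $1$. The matrices $W_j^0=\frac12Q_j^0$ have trace $1$ and sum to $I$. An admissible decomposition would give an orthonormal basis $v_j=(a_jx_j,b_jy_j)$. From $\sum_jv_jv_j^T=I$ we get

$$a_1^2=a_3^2,\quad a_2^2=a_4^2,\quad b_1^2=b_4^2,\quad b_2^2=b_3^2,\quad \sum_ja_j^2=2 .$$

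Since $a_j^2+b_j^2=1$, all eight squares equal $\frac12$. Then $\langle v_1,v_3\rangle\ne0$, a contradiction.

In both cases, pad and set $C_j=Q_j$, which has rank at most $r+1$. The point $W_j=W_j^0+\Pi_j$, with $W_j^0=0$ for the added indices, has value $d$. A decomposition has value $d$ only if it is admissible. Hence $\mathrm{OPT}<d=\mathrm{SDP}$. □

### 3.2. Three subspaces are already hard

The next theorem shows that, unless P = NP, no other efficient method restores exactness.

**Theorem 3.2.** *Fix $m\ge3$ and $\alpha>0$. Deciding whether $\mathrm{OPT}$ exceeds a given rational number is NP-hard, even for rational $C_j\succeq0$ of rank at most $r+r^\alpha$.*

*Proof.* Take a graph with edge set $E$ and a large even number $n$ of vertices. Let $\beta$ be the largest number of edges cut by a bisection. Computing $\beta$ is NP-hard, since unweighted Max-Cut [9] reduces to it by adding isolated vertices.

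**Step 1: a problem with one projection.** Put $\ell_a=1-a/n^4$, $\Lambda=\operatorname{diag}(\ell_1,\dots,\ell_n)$ and $\varepsilon=n^{-13}$. Let $B_{ab}=|\ell_a-\ell_b|$ for $ab\in E$, and $B_{ab}=0$ otherwise. For a projection $P$ of rank $n/2$, let $\tilde P$ be the projection onto $\Lambda^{1/2}\operatorname{ran}P$, and set

$$\phi(P)=\operatorname{tr}(\Lambda+\varepsilon B)P-\operatorname{tr}\Lambda\tilde P .$$

We claim that

$$\max_P\phi(P)=\varepsilon^2\big(\beta+O(1/n)\big).\tag{5}$$

Write $P=SS^T$ with $S$ a frame. Then $\tilde P=\Lambda^{1/2}S(S^T\Lambda S)^{-1}S^T\Lambda^{1/2}$, so

$$\operatorname{tr}\Lambda\tilde P-\operatorname{tr}\Lambda P=\operatorname{tr}\big[(S^T\Lambda S)^{-1}S^T\Lambda(I-P)\Lambda S\big]=\frac\vartheta2\|\Lambda P-P\Lambda\|_F^2$$

for some $\vartheta\in[1,(1-n^{-3})^{-1}]$. With $z_{ab}=|\ell_a-\ell_b|P_{ab}/\varepsilon$, this gives

$$\varepsilon^{-2}\phi(P)=2\sum_{ab\in E}z_{ab}-\vartheta\sum_{a<b}z_{ab}^2 .\tag{6}$$

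A maximizer has $\phi\ge0$, because coordinate projections have $\phi=0$. By Cauchy–Schwarz it satisfies $\sum_{a<b}z_{ab}^2\le4|E|$. Its off-diagonal part therefore has Frobenius norm $O(n^{-8})$. By Weyl's inequality, half of its diagonal entries are $1+O(n^{-8})$ and the rest are $O(n^{-8})$. This defines a bisection.

For $a\ne b$ on the same side, the identity $P_{ab}(1-P_{aa}-P_{bb})=\sum_{c\ne a,b}P_{ac}P_{cb}$ gives $P_{ab}=O(n^{-16})$, so $z_{ab}=O(n^{-3})$. Each cut edge contributes at most $1$ to (6). This proves the upper bound in (5).

Conversely, let $P_0$ be the coordinate projection onto one side of an optimal bisection. For each cut edge $ab$ with $a$ on that side, set $\Omega_{ba}=-\Omega_{ab}=\varepsilon/|\ell_a-\ell_b|$. Let all other entries of $\Omega$ be zero. Then $\|\Omega\|\le n^{-8}$, and

$$e^{\Omega}P_0e^{-\Omega}=P_0+\Omega P_0-P_0\Omega+O(n^{-16}).$$

For this projection, $z_{ab}$ is $1+O(n^{-3})$ on cut edges and $O(n^{-3})$ elsewhere. Substituting in (6) proves (5).

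**Step 2: encoding it with three subspaces.** Define the frames

$$F_1=\begin{pmatrix}I\\0\end{pmatrix},\qquad F_2=\begin{pmatrix}\Lambda^{1/2}\\(I-\Lambda)^{1/2}\end{pmatrix}.$$

Pad the projections $F_1F_1^T$, $F_2F_2^T$, $I_{2n}$, with target ranks $n/2,n/2,n$ and with $r=n^{\lceil1/\alpha\rceil}$. For $M=n^{57}$ put

$$C_1=MQ_1+F_1(\Lambda+\varepsilon B)F_1^T,\qquad C_2=MQ_2+F_2\Lambda F_2^T,\qquad C_j=MQ_j\quad(j\ge3).$$

These matrices are positive semidefinite, of rank at most $r+n\le r+r^\alpha$.

The admissible decompositions are given by $P_1^0=F_1PF_1^T$ and $P_2^0=F_2P'F_2^T$, where $P,P'$ have rank $n/2$ and $P\Lambda^{1/2}P'=0$. The last condition says that $P'=I-\tilde P$. Such a decomposition has value $Md+\operatorname{tr}\Lambda+\phi(P)$.

Now take an optimal decomposition, and let $\delta^2=\sum_j\operatorname{tr}(I-Q_j)P_j$. Its value lies between $Md$ and $Md-M\delta^2+2n$, so $\delta=O(n^{-28})$. We have

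$$\|(I-Q_j)P_j\|_F\le\delta,\qquad \|(I-P_j)\Pi_j\|_F^2=\sum_{i\ne j}\operatorname{tr}\Pi_jP_i\le\delta^2 .$$

For $j=1,2$ it follows that $P_j=F_jX_jF_j^T+\Pi_j+O(\delta)$ in operator norm, where $X_j=F_j^TP_jF_j$. By Weyl's inequality, $X_1$ and $X_2$ are within $O(\delta)$ of projections $P$ and $P'$ of rank $n/2$.

From $P_1P_2=0$ we get $P\Lambda^{1/2}P'=O(\delta)$, and hence $\tilde PP'=O(\delta)$. The projections $P'$ and $I-\tilde P$ have equal rank, so their distance is $\|\tilde PP'\|=O(\delta)$. The optimal value thus exceeds that of an admissible decomposition by at most $O(n\delta)=O(\varepsilon^2/n)$. Therefore

$$\mathrm{OPT}=Md+\operatorname{tr}\Lambda+\varepsilon^2\big(\beta+O(1/n)\big).$$

Finally, round the nonzero entries of $F_2$ to rationals with error at most $n^{-100}$. This preserves positivity and the rank bound, and it changes $\mathrm{OPT}$ by $o(\varepsilon^2)$. For an integer $k$, we then have $\beta\ge k$ exactly when $\mathrm{OPT}>Md+\operatorname{tr}\Lambda+\varepsilon^2(k-\frac12)$. □

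## 4. An Efficient Rounding Scheme

We now round (3). For each $j$, we restrict $W_j$ to the directions that contribute to the objective and draw a random orthonormal frame among them.

**Algorithm 1** (Frame rounding). *Input:* a feasible point $W$ of (3).

1. Set $h_j=\max\{r,\ \operatorname{rank}(W_j^{1/2}C_jW_j^{1/2})\}$ and $p_j=r/h_j$.
2. Choose a $d\times h_j$ frame $O_j$ whose range contains that of $W_j^{1/2}C_jW_j^{1/2}$. Put $\Psi_j=W_j^{1/2}O_j$.
3. Draw independent uniform $h_j\times r$ frames $U_j$. Put $G_j=\kappa(p_j)\,p_j^{-1/2}\,\Psi_jU_j$.
4. Return an orthogonal polar factor $V$ of $H=[C_1G_1\ \cdots\ C_mG_m]$.

**Theorem 4.1.** *For every $m$ and $r$, the output of Algorithm 1 satisfies*

$$\mathbb E\sum_j\operatorname{tr}(V_j^TC_jV_j)\ \ge\ \Big(1-\frac1r\Big)^2\sum_j\gamma\Big(\frac r{h_j}\Big)\operatorname{tr}(C_jW_j).$$

*If $h_j=r$ for all $j$, every output has value at least $\sum_j\operatorname{tr}(C_jW_j)$.*

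Since $\gamma$ is increasing, this gives the lower bound in (1). Write $\theta=1-1/r$. The theorem follows from an inequality for random matrices.

**Proposition 4.2.** *Let $h_j\ge r$ and $p_j=r/h_j$, and let $U_j$ be independent uniform $h_j\times r$ frames. Let $A_j,\Psi_j\in\mathbb R^{d\times h_j}$, with $\sum_j\Psi_j\Psi_j^T\preceq I$ and $\|\Psi_j\|_F^2\le r$. Then*

$$\mathbb E\,\big\|[A_1U_1\ \cdots\ A_mU_m]\big\|_*\ \ge\ \theta\sum_j\sqrt{p_j}\,\kappa(p_j)\,\langle A_j,\Psi_j\rangle .$$

*Proof of Theorem 4.1.* The matrices $\Psi_j$ of the algorithm satisfy $\Psi_j\Psi_j^T\preceq W_j$ and $\operatorname{tr}\Psi_j^TC_j\Psi_j=\operatorname{tr}C_jW_j$. Put $L=\sum_j\gamma(p_j)\operatorname{tr}C_jW_j$.

Proposition 4.2 with $A_j=\kappa(p_j)p_j^{-1/2}C_j\Psi_j$ gives $\mathbb E\|H\|_*\ge\theta L$. Also $\mathbb E\,U_jU_j^T=p_jI$, so $\mathbb E\sum_j\operatorname{tr}G_j^TC_jG_j=L$. For any $c\ge0$, expanding $\sum_j\|C_j^{1/2}(V_j-cG_j)\|_F^2\ge0$ gives

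$$\sum_j\operatorname{tr}V_j^TC_jV_j\ \ge\ 2c\|H\|_*-c^2\sum_j\operatorname{tr}G_j^TC_jG_j .$$

Taking $c=\theta$ and averaging yields the bound $\theta^2L$.

If all $h_j=r$, the $U_j$ are orthogonal matrices. Then $\sum_j\operatorname{tr}G_j^TC_jG_j=L$. Moreover $\|H\|_*=\|[C_1\Psi_1\cdots C_m\Psi_m]\|_*\ge L$, because $[\Psi_1\cdots\Psi_m]$ is a contraction. Take $c=1$. □

It remains to prove the proposition. It is trivial for $r=1$, so assume $r\ge2$. Put

$$q_j=\frac{r-1}{h_j},\qquad\lambda_j=\frac{h_j}{h_j-1},\qquad B_j=\sqrt{\lambda_j}\,A_j .$$

For $t>0$ and $s\in(0,1)^m$ define

$$\Phi_t(s)=\log\det\Big(I+\frac1t\sum_js_jB_jB_j^T\Big)+\sum_jh_jD(q_j\|s_j).$$

We first bound the expected integrand in (4) from below by $\inf\Phi_t$. We then describe how the minimizer varies with $t$, and use this to separate the subspaces.

### 4.1. Removing the randomness: $t$ fixed

Let $R_j=U_jU_j^T$. Let $S_j$ be independent uniformly random *coordinate* projections of rank $r-1$ in $\mathbb R^{h_j}$. Giving up one dimension lets us move the expectation inside the logarithm.

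**Lemma 4.3.** *For every $t>0$,*

$$\mathbb E\log\det\Big(I+\frac1t\sum_jA_jR_jA_j^T\Big)\ \ge\ \log\mathbb E\det\Big(I+\frac1t\sum_jB_jS_jB_j^T\Big).$$

*Proof.* By scaling, take $t=1$. We replace $R_j$ by $\lambda_jS_j$ for $j=1,\dots,m$ in turn. At step $j$, fix $R_{j+1},\dots,R_m$. Let $F(X)$ be the determinant with $X$ in place of $R_j$, averaged over $S_1,\dots,S_{j-1}$. Dropping the index $j$, it suffices to show that $\mathbb E\log F(R)\ge\log\mathbb EF(\lambda S)$.

The function $F$ is a finite average of terms $\det(N+AXA^T)=\det N\,\det(I+A^TN^{-1}AX)$ with $N\succeq I$. Diagonalize each $A^TN^{-1}A$ and expand in principal minors. This gives a finite sum

$$F(X)=\sum_\ell c_\ell\det(O_\ell^TXO_\ell),$$

where $c_\ell>0$ and $O_\ell$ is an $h\times k_\ell$ frame. The constant terms have $k_\ell=0$.

For an $h\times k$ frame $O$, the Cauchy–Binet formula gives

$$\mathbb E\det(\lambda\,O^TSO)=a_k:=\lambda^k\prod_{i=0}^{k-1}\frac{r-1-i}{h-i},$$

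which is zero for $k\ge r$.

Let $k\le r-1$. By rotation invariance, $\det(O^TRO)$ has the law of $\det(\Gamma^TR_0\Gamma)/\det(\Gamma^T\Gamma)$, where $\Gamma$ is a standard Gaussian $h\times k$ matrix and $R_0$ is a fixed projection of rank $r$. The numerator is distributed as a product of variables $\chi^2_{r-i}$ for $0\le i<k$, and the denominator as a product of variables $\chi^2_{h-i}$. The digamma function $\psi$ satisfies $\psi'(x)=\sum_{n\ge0}(x+n)^{-2}\le(x-\frac12)^{-1}$ for $x>\frac12$. Hence

$$\mathbb E\log\det(O^TRO)=\sum_{i<k}\Big[\psi\Big(\frac{r-i}2\Big)-\psi\Big(\frac{h-i}2\Big)\Big]\ge\sum_{i<k}\log\frac{r-1-i}{h-1-i}\ge\log a_k .$$

Put $Z=\sum_\ell c_\ell a_{k_\ell}=\mathbb EF(\lambda S)$. Discard the terms with $k_\ell\ge r$ and use concavity of the logarithm:

$$\log F(R)\ \ge\ \log Z+\sum_{k_\ell<r}\frac{c_\ell a_{k_\ell}}Z\log\frac{\det(O_\ell^TRO_\ell)}{a_{k_\ell}} .$$

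Each summand has nonnegative expectation. □

Next we use the coefficient form of Gurvits's capacity inequality ([13, Theorem 4.11 in the arXiv version], applied to coefficient extraction). Suppose $g(y_1,\dots,y_m)$ has nonnegative coefficients, has degree at most $h_j$ in $y_j$, and does not vanish when all $\operatorname{Im}y_j>0$. Then for integers $0\le n_j\le h_j$, the coefficient of $y^n=\prod_jy_j^{n_j}$ in $g$ is at least

$$\prod_j\binom{h_j}{n_j}\frac{n_j^{n_j}(h_j-n_j)^{h_j-n_j}}{h_j^{h_j}}\ \cdot\ \inf_{y>0}\frac{g(y)}{y^n}.\tag{7}$$

**Lemma 4.4.** *The right side in Lemma 4.3 is at least $\inf_s\Phi_t(s)$. Every stationary point of $\Phi_t$ is a minimizer.*

*Proof.* Put $B=[B_1\cdots B_m]$, $N=I+B^TB/t$ and $Y=\bigoplus_jy_jI_{h_j}$. The polynomial

$$g(y)=\det(I+YN)=\det N\,\det(N^{-1}+Y)$$

satisfies the hypotheses of (7). Expansion in principal minors shows that its coefficient of $\prod_jy_j^{r-1}$ is $\prod_j\binom{h_j}{r-1}$ times the expected determinant in Lemma 4.3.

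Substituting $y_j=s_j/(1-s_j)$ gives

$$g(y)=\prod_j(1-s_j)^{-h_j}\,\det\Big(I+\frac1t\sum_js_jB_jB_j^T\Big).\tag{8}$$

Consequently,

$$\Phi_t(s)=\log\frac{g(y)}{\prod_jy_j^{r-1}}+\sum_jh_j\big[q_j\log q_j+(1-q_j)\log(1-q_j)\big].$$

The first claim is now (7). The second holds because this expression is convex in the variables $\log y_j$. □

### 4.2. Following the minimizer: $t$ varying

Call $\sigma$ a *filter* if it is a finite sum

$$\sigma(t)=\sum_\ell\nu_\ell\,\frac t{t+\tau_\ell},\qquad \nu_\ell,\tau_\ell\ge0,\quad\sum_\ell\nu_\ell=1 .$$

**Lemma 4.5.** *There are filters $\sigma_j^{(n)}$, with $\sigma_j^{(n)}(t)\ge t/(t+\|B_j\|^2)$, such that for every $t>0$ the vector $(q_j\sigma_j^{(n)}(t))_j$ converges to a minimizer of $\Phi_t$.*

*Proof.* Use the variables $\omega_j=1/s_j$, and define

$$K_j=B_j^T\Big(tI+\sum_{i\ne j}\omega_i^{-1}B_iB_i^T\Big)^{-1}B_j,\qquad \eta_j=\Big(\frac1{h_j}\operatorname{tr}(\omega_jI+K_j)^{-1}\Big)^{-1}-\omega_j .$$

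The derivative of the log-determinant in $s_j$ is $\operatorname{tr}K_j(I+s_jK_j)^{-1}$. Therefore

$$\frac{\partial\Phi_t}{\partial s_j}=h_j\omega_j\Big[\frac{\eta_j}{\omega_j+\eta_j}+\frac{1-q_j\omega_j}{\omega_j-1}\Big].$$

This vanishes exactly when $q_j\omega_j=1+(1-q_j)\eta_j$. Start from $\omega_j^{(0)}=1/q_j$ and iterate

$$\omega_j^{(n+1)}=\frac{1+(1-q_j)\,\eta_j(\omega^{(n)})}{q_j},\qquad \sigma_j^{(n)}=\frac1{q_j\omega_j^{(n)}} .$$

For real $t>0$ we have $0\le\eta_j\le\|K_j\|\le\|B_j\|^2/t$. Thus $t/(t+\|B_j\|^2)\le\sigma_j^{(n)}\le1$. The function $\eta_j$ is nondecreasing in $\omega_i$ for $i\ne j$, because $K_j$ is. It is also nondecreasing in $\omega_j$, since by Cauchy–Schwarz

$$\frac{\partial\eta_j}{\partial\omega_j}=\frac{h_j\operatorname{tr}(\omega_jI+K_j)^{-2}}{\big(\operatorname{tr}(\omega_jI+K_j)^{-1}\big)^2}-1\ge0 .$$

The iterates therefore increase to a fixed point, which gives a minimizer by Lemma 4.4.

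It remains to show that each $\sigma_j^{(n)}$ is a filter. All iterates are real rational functions of $t$. We claim that $\operatorname{Im}\omega_j^{(n)}\le0$ for $\operatorname{Im}t>0$, outside the finite set where some expression is undefined. This holds for $n=0$.

Assume it for $n$. The matrix inverted in $K_j$ then has positive definite imaginary part, so $\operatorname{Im}K_j\preceq0$. With $c=-\operatorname{Im}\omega_j\ge0$, every eigenvalue $z$ of $\omega_jI+K_j$ satisfies $\operatorname{Im}z\le-c$. This is equivalent to $\operatorname{Im}(1/z)\ge c|1/z|^2$, which is a convex condition on $1/z$. So the harmonic mean $\omega_j+\eta_j$ of the eigenvalues satisfies it too. Hence $\operatorname{Im}\eta_j\le0$, and the claim follows.

Thus $\sigma=\sigma_j^{(n)}$ is a real rational function with nonnegative imaginary part on the upper half-plane. Its poles are therefore real and simple, with negative residues. The bounds on $(0,\infty)$ show that the poles are negative, that $\sigma(\infty)=1$, and that $\sigma(0)\ge0$. So

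$$\sigma(t)=1-\sum_\ell\frac{\nu_\ell\tau_\ell}{t+\tau_\ell},\qquad\nu_\ell,\tau_\ell>0,\quad\sum_\ell\nu_\ell\le1 .$$

Assigning the remaining weight to $\tau=0$ exhibits $\sigma$ as a filter. □

### 4.3. Separating the subspaces

For filters, one scalar inequality per subspace implies the matrix inequality that we need.

**Lemma 4.6.** *Let $\sigma_j$ be filters, and let $k_j,b_j\ge0$ satisfy*

$$\int\log\big(1+\sigma_j(t)\xi^2/t\big)\,d\mu+b_j\ \ge\ k_j\xi\qquad\text{for all }\xi\ge0.\tag{9}$$

*Then for all $X_j,\Psi_j\in\mathbb R^{d\times h_j}$ with $\sum_j\Psi_j\Psi_j^T\preceq I$,*

$$\int\log\det\Big(I+\frac1t\sum_j\sigma_j(t)X_jX_j^T\Big)d\mu+\sum_jb_j\|\Psi_j\|_F^2\ \ge\ \sum_jk_j\langle X_j,\Psi_j\rangle .$$

*Proof.* For $T\succeq0$ and a contraction $Z$, define

$$g_T(Z)=\max\big\{\langle T^{1/2},Z'\rangle:\ Z^TZ+Z'^TZ'\preceq I\big\}-\operatorname{tr}T^{1/2}.$$

This is a partial maximum of a linear function over a convex set, so it is concave in $Z$. The maximum equals $\|T^{1/2}(I-Z^TZ)^{1/2}\|_*$. Hence $g_T$ is continuous, $g_T(0)=0$, and by (4),

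$$g_T(Z)=\int\log\det\big(I-ZT(tI+T)^{-1}Z^T\big)\,d\mu.\tag{10}$$

By (4) and the duality between the nuclear and operator norms, every $X$ satisfies

$$\int\log\det\big(I+X(tI+T)^{-1}X^T\big)\,d\mu=\left\|\begin{pmatrix}X\\T^{1/2}\end{pmatrix}\right\|_*-\operatorname{tr}T^{1/2}=\max_{\|Z\|\le1}\big[\langle X,Z\rangle+g_T(Z)\big].\tag{11}$$

Write $\sigma_j(t)=t\,e_j^T(tI+T_j)^{-1}e_j$, with $T_j=\operatorname{diag}(\tau_\ell)$ and $e_j=(\sqrt{\nu_\ell})_\ell$. By (11) with $X=\xi e_j^T$, hypothesis (9) becomes

$$\inf_{\xi\ge0}\ \max_{|v|\le1}\ \big[\xi(\langle e_j,v\rangle-k_j)+g_{T_j}(v^T)\big]\ge-b_j .$$

The minimax theorem gives a vector $v_j$ with $|v_j|\le1$, $\langle e_j,v_j\rangle\ge k_j$ and $g_{T_j}(v_j^T)\ge-b_j$. Shrink $v_j$ until $\langle e_j,v_j\rangle=k_j$. Concavity preserves the bound on $g_{T_j}$.

Now apply (11) with

$$T=\bigoplus_jI_{h_j}\otimes T_j,\qquad X=[X_j\otimes e_j^T]_{j\le m},\qquad Z=[\Psi_j\otimes v_j^T]_{j\le m},$$

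where the blocks of $X$ and $Z$ are placed side by side. The left side of (11) is the integral in the statement. Also $ZZ^T\preceq I$ and $\langle X,Z\rangle=\sum_jk_j\langle X_j,\Psi_j\rangle$. So it suffices to prove $g_T(Z)\ge-\sum_jb_j\|\Psi_j\|_F^2$.

Put $w_j=v_j^TT_j(tI+T_j)^{-1}v_j\in[0,1)$. The integrand in (10) is $\log\det(I-\sum_jw_j\Psi_j\Psi_j^T)$. For a unit vector $u$, the weights $|\Psi_j^Tu|^2$ sum to at most one, so

$$\log\Big(1-\sum_jw_j|\Psi_j^Tu|^2\Big)\ge\sum_j|\Psi_j^Tu|^2\log(1-w_j).$$

Sum this over an orthonormal eigenbasis of $\sum_jw_j\Psi_j\Psi_j^T$ and integrate. The result is $g_T(Z)\ge\sum_j\|\Psi_j\|_F^2\,g_{T_j}(v_j^T)$, which is enough. □

*Proof of Proposition 4.2.* By (4) and Lemmas 4.3 and 4.4, the expected nuclear norm is at least $\int\inf_s\Phi_t(s)\,d\mu$.

Fix $n$, and let $\sigma_j=\sigma_j^{(n)}$ be the filters of Lemma 4.5. They satisfy

$$0\le D(q_j\|q_j\sigma_j)\le\log(1/\sigma_j)\le\log(1+\|B_j\|^2/t).\tag{12}$$

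So $b_j=\frac{h_j}r\int D(q_j\|q_j\sigma_j)\,d\mu$ is finite.

We have $h_j/r=\theta/q_j$, and $\log(1+x)\ge\theta\log(1+x/\theta)$ for $x\ge0$. For $\xi>0$ these give

$$\log\Big(1+\frac{\sigma_j\xi^2}t\Big)+\frac{h_j}rD(q_j\|q_j\sigma_j)\ \ge\ \theta\,f_{q_j}\Big(\frac{\theta q_jt}{\xi^2}\Big).$$

By Lemma 2.1, the right side integrates to $\sqrt\theta\,\kappa(q_j)\,\xi$. The same lemma gives $\kappa(q_j)\ge e^{-1/(2h_j)}\kappa(p_j)\ge\lambda_j^{-1/2}\kappa(p_j)$. Hence (9) holds with $k_j=\sqrt{\theta/\lambda_j}\,\kappa(p_j)$.

Apply Lemma 4.6 with $X_j=\sqrt{q_j}\,B_j=\sqrt{\theta p_j\lambda_j}\,A_j$. Since $\|\Psi_j\|_F^2\le r$, it gives

$$\int\Phi_t\big(q_1\sigma_1(t),\dots,q_m\sigma_m(t)\big)\,d\mu\ \ge\ \theta\sum_j\sqrt{p_j}\,\kappa(p_j)\langle A_j,\Psi_j\rangle .$$

Let $n\to\infty$. By (12) and $\sigma_j\le1$, dominated convergence applies, and the left side tends to $\int\inf_s\Phi_t(s)\,d\mu$. □

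**Complexity.** After (3) is solved, Algorithm 1 needs $O(m)$ spectral decompositions of $d\times d$ matrices, and then one singular value decomposition per sample. Any feasible $W$ may be used, so an approximately optimal one suffices. Each output has value in $[0,\mathrm{SDP}]$. Therefore the best of $O(\varepsilon^{-1}\log\delta^{-1})$ samples meets the bound of Theorem 4.1, up to $\varepsilon\,\mathrm{SDP}$, with probability at least $1-\delta$.

**Comparison with earlier guarantees.** For $r\ge4$ the lower bound in (1) exceeds $0.40$ at every rank, and so it improves on the constants of [5, 19]. The table evaluates it for three standard settings with $256$ centers per subspace. The entries are proved worst-case bounds, rounded down, for one subspace update.

| Data | $d$ | $m$ | $r$ | Rank bound | Guaranteed ratio |
|---|---|---|---|---|---|
| SIFT | 128 | 8 | 16 | 128 | 0.649 |
| GIST | 960 | 8 | 120 | 256 | 0.790 |
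| MNIST | 784 | 4 | 196 | 256 | 0.875 |

## 5. Worst-case instances

**Can the constant be raised?** The curve $\gamma$ cannot be raised at any ratio $r/h$. We show this with random inputs on which the nuclear norm concentrates uniformly over all choices of frames.

**Theorem 5.1.** *Fix $1\le r\le h$ and $\delta>0$. For all sufficiently large $m$, there are matrices $C_j\succeq0$ of rank at most $h$, not all zero, with $\mathrm{OPT}\le(\gamma(r/h)+\delta)\,\mathrm{SDP}$.*

*Proof.* We may assume $p=r/h<1$. Put $N=mh$ and fix a small $\varepsilon>0$. Let $\Psi=[\Psi_1\cdots\Psi_m]$ consist of the first $d$ rows of a uniform element of $SO(N)$, in blocks of $h$ columns. Set $C_j=\Psi_j\Psi_j^T$, so that $\sum_jC_j=I$.

We use concentration on $SO(N)$ [17, Theorem 5.17]. There is an absolute $c>0$ such that, for $N\ge3$, a function that is $1$-Lipschitz in the Frobenius norm exceeds its mean by $u$ with probability at most $e^{-cNu^2}$.

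**The SDP value.** We have $\mathbb E\|\Psi_j\|_F^2=r$. So, with probability tending to one, $\operatorname{tr}C_j\le(1+\varepsilon)^2r$ for all $j$. Add to each $(1+\varepsilon)^{-2}C_j$ the nonnegative multiple of $I$ that brings its trace to $r$. The resulting point is feasible for (3). By Cauchy–Schwarz,

$$(1+\varepsilon)^2\,\mathrm{SDP}\ \ge\ \sum_j\|\Psi_j^T\Psi_j\|_F^2\ \ge\ d^2/N=pd .$$

**The true optimum.** Let $X=\bigoplus_jX_j$, with $X_j\in\mathbb R^{h\times r}$ and $\|X\|_F=1$. Then

$$\sqrt{\mathrm{OPT}}=\max_{V,X}\sum_j\langle V_j,\Psi_jX_j\rangle=\max_X\|\Psi X\|_* .$$

For fixed $X$, the expectation $\mathbb E\operatorname{tr}(\Psi XX^T\Psi^T)^{1/2}$ is a symmetric concave function of the $d$ eigenvalues of $X^TX$. It is therefore largest when they are equal. Thus

$$\mathbb E\|\Psi X\|_*\le d^{-1/2}\,\mathbb E\|\Psi S\|_*,$$

where $S$ is an independent uniform coordinate projection of rank $d$ in $\mathbb R^N$.

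Fix $\Psi$ and apply (8) with the single block $\Psi$. The coefficient of $y^d$ is at most $g(y)/y^d$, so for $0<s<1$,

$$\binom Nd\,\mathbb E_S\det(I+\Psi S\Psi^T/t)\le\frac{(1+s/t)^d}{s^d(1-s)^{N-d}} .$$

The binomial distribution with parameters $N,p$ has mode $d$, so $\binom Ndp^d(1-p)^{N-d}\ge1/(N+1)$. Jensen's inequality and $\Psi S\Psi^T\preceq I$ now give

$$\frac1d\,\mathbb E\log\det(I+\Psi S\Psi^T/t)\le\min\Big\{f_p(t)+\frac{\log(N+1)}d,\ \log\Big(1+\frac1t\Big)\Big\}.$$

By (4), dominated convergence and Lemma 2.1, we get $\mathbb E\|\Psi X\|_*\le(\sqrt p\,\kappa(p)+\varepsilon)\sqrt d$ for large $m$, uniformly in $X$.

The matrices $X$ form the unit sphere of a space of dimension $Nr$. This sphere has an $\varepsilon$-net of size at most $(3/\varepsilon)^{Nr}$. Each function $\Psi\mapsto\|\Psi X\|_*$ is $1$-Lipschitz. The probability that some net point exceeds its mean by $\varepsilon\sqrt d$ is therefore at most

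$$\exp\big(Nr\,[\log(3/\varepsilon)-c\varepsilon^2m]\big),$$

which tends to zero. Since $X\mapsto\|\Psi X\|_*$ is a seminorm, its maximum on the sphere is at most $(1-\varepsilon)^{-1}$ times its maximum on the net. With probability tending to one,

$$\frac{\mathrm{OPT}}{\mathrm{SDP}}\le\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^2\Big(\kappa(p)+\frac{2\varepsilon}{\sqrt p}\Big)^2 .$$

Choosing $\varepsilon$ small completes the proof. □

**Do these inputs arise from clusterings?** They do. For centered data, a partition into $h+1$ clusters gives a matrix of rank at most $h$. Let $u_0,\dots,u_h$ be the vertices of a regular simplex centered at the origin of $\mathbb R^h$. Take as data all sums $\sum_j\Psi_ju_{k_j}$, and let the $j$th partition group them by $k_j$. Its cluster means are $\Psi_ju_k$. The matrices of Section 2.1 are then the matrices $\Psi_j\Psi_j^T$, multiplied by a common positive number.

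## 6. Summary

For inputs of rank at most $h\ge r$, the worst-case ratio of the relaxation of [18] lies between $(1-1/r)^2\gamma(r/h)$ and $\gamma(r/h)$. It is thus determined to within $2/r$, uniformly in $h$. The relaxation is always exact only in the three cases of Theorem 3.1, and the subspace problem is NP-hard from three subspaces on.

Three questions remain open. We do not know whether the factor $(1-1/r)^2$ can be removed; it makes the lower bound empty at $r=1$. The upper bound uses many subspaces, so the exact ratio for a fixed $m\ge3$ is not determined. Finally, Theorem 5.1 concerns this relaxation, and a stronger one might do better at a fixed ratio $r/h$.
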